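\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Fractional Bessel Limit of a Polling System: Sharp Range of the Averaging Principle and Memory of the Cycle}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine how far the heavy-traffic averaging principle extends in the two-queue exhaustive polling system with switchover times. Arrivals are renewal, and the interarrival, service and switchover times have uniformly integrable squares. If the system runs on an independent inverse $\alpha$-stable clock, the principle is known to hold in operating time. We show that it fails in real time for every $0<\alpha<1$, and we identify the true limit. When the limiting Bessel process is stationary, every continuous approximation based on the total workload and the clock has asymptotic mean-square error at least $1-\alpha$ times the within-cycle variance. For independent continuous clocks whose limit leaves zero immediately, we give a necessary and sufficient condition for the principle. The proofs rest on a fixed-time form of the principle, which has a sharp time scale: a cycle lasts a time of order $n^{1/2}$, and the position of the server within the cycle is remembered for a time of exact order $n^{2/3}$.

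\bigskip

\noindent\textbf{Key words.} Fractional Bessel process, Polling system, Heavy-traffic averaging principle, Inverse stable subordinator, Integrated Brownian motion, Generalized arcsine law.

\bigskip

\noindent\textbf{Mathematics Subject Classification (2020):} 60K25, 60F17, 60G22, 60J60.

\section{Introduction}

The heavy-traffic averaging principle (HTAP) for polling systems was established by \cite{CPR95,CPR98}. For two queues with exhaustive service and nonzero switchover times, the scaled total workload $V^n$ converges to a Bessel process with constant drift $V$, the diffusion studied by \cite{Linetsky}. The workload $V^{n,l}$ of a single queue oscillates too quickly to converge, but its time averages do converge:
\begin{equation}\label{HTAP}
\int_0^t f(V^{n,l}(s))\,ds\Rightarrow\int_0^t\bar f(V(s))\,ds,\qquad \bar f(v):=\int_0^1 f(uv)\,du .
\end{equation}

To model server breakdowns, \cite{Papic} runs this system on an independent inverse $\alpha$-stable subordinator $E_\alpha$. The total workload then converges to the fractional Bessel process $V(E_\alpha(t))$, and \eqref{HTAP} remains valid with $E_\alpha(t)$ as the upper limit of both integrals. Such integrals count only the time during which the server operates. Work also waits during breakdowns, so holding costs call for the real-time statement
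\begin{equation}\label{realHTAP}
\int_0^T f\big(V^{n,l}(E^n(s))\big)\,ds\Rightarrow\int_0^T\bar f\big(V(E(s))\big)\,ds
\end{equation}
with $E^n=E=E_\alpha$. We show that this improvement is impossible, and we find the clocks for which it is possible. Our assumptions are those of \cite{CPR98}, with the Lindeberg conditions strengthened to uniform integrability of the squares. The results are as follows.

\begin{itemize}
\item For $E^n=E_\alpha$ and every $0<\alpha<1$, \eqref{realHTAP} is false. Each breakdown freezes the system at its own independent uniform point of the cycle (Theorem \ref{stable}). If $V$ is stationary, this gives a lower bound on the error of any continuous approximation through the total workload and the clock. The bound is attained and does not decay with $T$ (Corollary \ref{lower}).
\item Let $E^n\Rightarrow E$ be continuous clocks, independent of the system, with $E(t)>0$ for $t>0$. Then \eqref{realHTAP} holds for all continuous $f$ if and only if the longest real time spent in an operating-time window of length $n^{-1/2}$ tends to zero in probability (Theorem \ref{criterion}).
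\item In the classical system, averaging over time is unnecessary. At distinct fixed positive times, the shares $V^{n,1}/V^n$ converge to independent uniform variables, independent of the whole path of $V$ (Corollary \ref{fixed}).
\item The last statement has a sharp limit. In unscaled time, a cycle lasts for order $n^{1/2}$ and the total workload changes over order $n$. The position within the cycle is forgotten on a third scale, $n^{2/3}$ (Theorems \ref{forecast} and \ref{snap}). For spacings between $n^{1/2}$ and $n^{2/3}$, equally spaced observations of this position are asymptotically pairwise independent, although the first two determine the others.
\end{itemize}

The averaging principle has been extended to other service disciplines (\cite{Jennings}) and is widely used to derive approximations (\cite{Boon}). For Poisson arrivals, uniform factors also appear in steady-state heavy-traffic limits (\cite{Mei}, \cite{Abidini}). To our knowledge, the earlier results concern time integrals or the steady state, and neither the fixed-time limit nor the scale $n^{2/3}$ has been obtained for polling systems. Two of the underlying ideas come from other fields. The first is that noise in a slow variable randomizes a fast rotation with an exponent $1/3$. This is the mechanism of enhanced dissipation in shear flows (\cite{Rhines}; see \cite{Gardner} for a probabilistic treatment). The second is that heavy-tailed trapping makes time averages random, with the laws of \cite{Lamperti}. For continuous-time random walks this is called weak ergodicity breaking (\cite{Rebenshtok}). There the mixing of the walk makes different traps independent. A polling cycle is almost periodic, and most of our work goes into proving the corresponding independence.

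The paper is organized as follows. Section \ref{model} recalls the polling system and its Bessel limit, and defines the phase of the cycle. Section \ref{phase} contains the limit theorems for the phase. Section \ref{appl} applies them to time-changed systems and to the fractional model.

\section{Polling system and Bessel process}\label{model}

The $n$th system has two queues, $l\in\{1,2\}$. The interarrival times $\xi^{n,l}_k>0$, the service times $\eta^{n,l}_k$ and the switchover times $s^{n,l}_k$ from queue $l$ form six independent i.i.d.\ sequences, independent of the initial state. The server works at unit rate. It leaves a queue at the first moment when that queue holds no work, and it keeps switching when the system is empty. As in \cite{CPR98} and \cite{Papic}, put
\[
\lambda^n_l=\frac1{\E\xi^{n,l}_1},\quad \mu^n_l=\frac1{\E\eta^{n,l}_1},\quad d^n_l=\E s^{n,l}_1,\quad \rho^n_l=\frac{\lambda^n_l}{\mu^n_l},\quad (\sigma^n_l)^2=\E\big(\eta^{n,l}_1-\rho^n_l\xi^{n,l}_1\big)^2,
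\]
and $\rho^n=\rho^n_1+\rho^n_2$. Let $V^{n,l}(t)$ be $n^{-1/2}$ times the unfinished work in queue $l$ at time $nt$, and let $V^n=V^{n,1}+V^{n,2}$. The following assumptions hold throughout.

\begin{itemize}
\item[(A1)] $V^n(0)\Rightarrow V_0$ and $\sqrt n(\rho^n-1)\to c\in\R$. The parameters $\lambda^n_l,\mu^n_l,\sigma^n_l,d^n_l$ have finite limits $\lambda_l,\mu_l,\sigma_l,d_l$, with $\lambda_l,\mu_l>0$, $d_1+d_2>0$ and $\sigma^2:=\lambda_1\sigma_1^2+\lambda_2\sigma_2^2>0$.
\item[(A2)] The squares of $\xi^{n,l}_1$, $\eta^{n,l}_1$ and $s^{n,l}_1$ are uniformly integrable in $n$.
\end{itemize}

Condition (A2) holds, for example, when fixed laws with finite variance are rescaled by convergent constants. Write $\rho_l=\lambda_l/\mu_l$, $\kappa=\rho_1\rho_2$ and $d=\kappa(d_1+d_2)$. Let $\mathbb D$ be the Skorokhod space on $[0,\infty)$ with the $J_1$ topology.

\begin{theorem}[\cite{CPR98}]\label{CPR}
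$V^n\Rightarrow V$ in $\mathbb D$, where $V$ is the nonnegative diffusion
\[
dV(t)=\Big(c+\frac{d}{V(t)}\Big)dt+\sigma\,dB(t),\qquad V(0)=V_0,
\]
instantaneously reflected at zero if it reaches zero.
\end{theorem}

For $t>0$ the variable $V(t)$ has a density with unbounded support (see \cite{Linetsky}; for $c=0$, $V/\sigma$ is an ordinary Bessel process). In particular $V(t)>0$ a.s., and the zero set of $V$ is a.s.\ Lebesgue-null. If $c<0$, the process has the stationary gamma density $\pi_V(v)\propto v^{2d/\sigma^2}e^{2cv/\sigma^2}$.

Put $p^n_l=\rho^n_l/\rho^n$ and $\kappa_n=p^n_1p^n_2$. Let $A^{n,l}(r)$ be the work that arrives at queue $l$ during $(0,r]$, and define
\[
X^{n,l}(t)=n^{-1/2}\big(A^{n,l}(nt)-p^n_l\,nt\big),\qquad X^n=X^{n,1}+X^{n,2}.
\]
If $I^n(t)$ is $n^{-1/2}$ times the time spent switching during $[0,nt]$, then
\begin{equation}\label{balance}
V^n=V^n(0)+X^n+I^n .
\end{equation}
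Let $\F^n_t$ be generated by the initial state, all the switchover times, and the arrival epochs and service times of the customers who have arrived by time $nt$. It contains the history of the system up to time $nt$.

A \emph{visit} to queue $l$ starts when the server leaves the other queue and ends when it leaves queue $l$. Let $q^n(t)$ be the queue being visited at time $nt$, and let $K^n(t)$ be the number of visits to queue 2 completed by then. With the convention $0/0=0$, define
\begin{equation}\label{phasedef}
\Phi^n(t)=K^n(t)+
\begin{cases}
p^n_1\,V^{n,2}(t)/V^n(t), & q^n(t)=1,\\
p^n_1+p^n_2\,V^{n,1}(t)/V^n(t), & q^n(t)=2.
\end{cases}
\end{equation}
The \emph{phase} is $\Theta^n=\Phi^n \bmod 1$, with values in $\T=\R/\mathbb Z$. The queue just visited is empty when a visit ends. So, where $V^n>0$, the expression for $\Phi^n$ that applies during a visit also applies at its right endpoint.

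The phase and the total workload determine both queues:
\begin{equation}\label{tent}
V^{n,1}=V^n\Lambda_n(\Theta^n),\qquad
\Lambda_n(\theta)=
\begin{cases}
1-\theta/p^n_1, & 0\le\theta\le p^n_1,\\
(\theta-p^n_1)/p^n_2, & p^n_1\le\theta\le1.
\end{cases}
\end{equation}
The functions $\Lambda_n$ converge uniformly to the function $\Lambda$ obtained by replacing $p^n_l$ with $\rho_l$. It maps the uniform law on $\T$ to the uniform law on $[0,1]$.

We write $e(x)=\exp(2\pi ix)$, and $\osc(X,J)$ for the oscillation of $X$ on $J$. The letter $C$ denotes constants that do not depend on $n$. All limit statements below hold along subsequences, with the same proofs.

\section{Phase of the polling system}\label{phase}

\subsection{Local behavior of the phase}

We begin with four lemmas. The first collects standard facts about the input.

\begin{lemma}\label{input}
\begin{itemize}
\item[i)] $\E\osc(X^{n,l},[t,t+\delta])\le C\sqrt\delta$ for all large $n$, all $t\ge0$ and $1/n\le\delta\le1$.
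\item[ii)] Let $t_n\ge0$, $\delta_n\to0$ and $n\delta_n\to\infty$, and put
\begin{equation}\label{Wn}
W^n(u)=\frac{X^n(t_n+u\delta_n)-X^n(t_n)}{\sigma\sqrt{\delta_n}},\qquad u\ge0 .
\end{equation}
Then $W^n=\widetilde W^n+o_P(1)$ locally uniformly, where $\widetilde W^n$ is independent of $\F^n_{t_n}$ and converges in law to a standard Brownian motion $W$.
\item[iii)] The same holds for $\delta_n=1$, with limit $W(u)+cu/\sigma$. Each sequence $X^{n,l}$ is $C$-tight.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $l$ and drop the indices. Let $\tau_k=\xi_1+\dots+\xi_k$, let $N(r)$ count the arrivals in $(0,r]$, and put $S_k=\sum_{i\le k}(\eta_i-\rho^n_l\xi_i)$. Then
\begin{equation}\label{renewal}
A(r)-\rho^n_l r=S_{N(r)}-\rho^n_l\big(r-\tau_{N(r)}\big).
\end{equation}
By the inequality of \cite{Lorden}, $\E[\tau_{N(r)+1}-r]\le\E\xi_1^2/\E\xi_1\le C$ for all $r$. Hence the stopping time $N(m)+1$ has mean at most $Cm$ for $m\ge1$. Doob's inequality and Wald's identities bound both $\E\max_{k\le N(m)+1}S_k^2$ and $\E\sum_{k\le N(m)+1}\xi_k^2$ by $Cm$. Since $\rho^n_l-p^n_l=p^n_l(\rho^n-1)=O(n^{-1/2})$, this proves i) for $t=0$.

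By (A2), the Lindeberg condition holds on every scale $m_n\to\infty$, and the maximum of $O(m_n)$ interarrival times is $o_P(\sqrt{m_n})$. Take $m_n=n\delta_n$. The invariance principle for triangular arrays and a random time change (\cite{Billingsley}), applied to \eqref{renewal}, show that $m_n^{-1/2}(A(m_nu)-\rho^n_lm_nu)$ converges to a Brownian motion with variance parameter $\lambda_l\sigma_l^2$. Centering by $p^n_l$ adds the drift $p^n_l\sqrt n(\rho^n-1)\sqrt{\delta_n}\,u$. The two inputs are independent, so ii) and iii) hold for $t_n=0$.

For general $t$, let $nt+r$ be the first arrival epoch after $nt$, and let $\eta$ be the service time of that customer. Then $\E(r+\eta)\le C$. The later customers define a copy $\widetilde X^{n,l}$ of $X^{n,l}$. The two copies are independent of each other and of $\F^n_t$, and
\[
\big|X^{n,l}(t+h)-X^{n,l}(t)-\widetilde X^{n,l}\big((h-r/n)^+\big)\big|\le n^{-1/2}(r+\eta),\qquad h\ge0 .
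\]
This gives i). It also gives ii) and iii), because $r/(n\delta_n)\to0$ in probability and the rescaled copies are $C$-tight.
\end{proof}

The next lemma shows that the phase rotates at speed $\kappa_n\sqrt n/V^n$, with a quantified error.

\begin{lemma}\label{rotation}
Let $J_n=[a_n,b_n]$ be deterministic intervals in a compact subset of $(0,\infty)$, with lengths $\delta_n\ge n^{-1/2}$. Fix $0<\epsilon<1$, and let $\Omega_n$ be the event that $\epsilon\le V^n\le1/\epsilon$ on $J_n'=[a_n-n^{-1/4},b_n]$. On $\Omega_n$,
\begin{align}
&I^n(b_n)-I^n(a_n)=O_P(\delta_n),\label{idle}\\
&\sup_{t\in J_n}\Big|\Phi^n(t)-\Phi^n(a_n)-\kappa_n\sqrt n\int_{a_n}^t\frac{ds}{V^n(s)}\Big|=O_P(n^{1/4}\delta_n).\label{rot}
\end{align}
If $J_n=[a,b]$ is fixed, then on $\Omega_n$ we also have
\begin{equation}\label{drift}
I^n(b)-I^n(a)=\int_a^b\frac{d}{V^n(s)}\,ds+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
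Constants may depend on $\epsilon$. Consider the blocks $B_j=[j/\sqrt n,(j+1)/\sqrt n]$ and put $\omega_j=\sum_l\osc(X^{n,l},B_j)$. By $C$-tightness, the maximum of $\omega_j$ over the blocks that meet $J_n'$ tends to zero in probability. We may therefore work on the part of $\Omega_n$ where this maximum is at most $\gamma=\epsilon\min(\rho_1,\rho_2)/8$. We treat visits to queue 1; those to queue 2 are symmetric.

\emph{Step 1: lengths of visits.} Let $[x,x']\subset J_n'$ lie in the closure of a visit to queue 1, and put $y=\sqrt n(x'-x)$. Queue 2 is not served during this interval, so
\begin{equation}\label{unserved}
V^{n,2}(x')-V^{n,2}(x)=p^n_2y+X^{n,2}(x')-X^{n,2}(x).
\end{equation}
The increment of $X^{n,2}$ is at most $\gamma(y+2)$ in absolute value. Thus $(p^n_2-\gamma)y\le1/\epsilon+2\gamma$, and $y<C_0$ for a constant $C_0$. If $[x,x']$ is a complete visit, then $V^{n,2}(x)=0$ and $V^{n,2}(x')=V^n(x')\ge\epsilon$. In that case $(1+\gamma)y\ge\epsilon-2\gamma$, so $y\ge1/C$.

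\emph{Step 2: switchovers.} By Step 1, for large $n$ every visit that meets $J_n$ starts after $a_n'=a_n-C_0/\sqrt n$. At most $M_n=\lceil C\sqrt n\,\delta_n\rceil$ visits start in $(a_n',b_n]$. The starting time of the $(j+1)$th switchover from queue $l$ does not depend on $s^{n,l}_{j+1},s^{n,l}_{j+2},\dots$. So the number of switchovers from $l$ started by time $na_n'$ is a stopping time for the sequence $s^{n,l}$, when all the other data are included in the filtration. The subsequent switchover times $\tilde s^{\,l}_1,\tilde s^{\,l}_2,\dots$ are therefore i.i.d.\ with the original law. Now \eqref{idle} follows from
\[
I^n(b_n)-I^n(a_n)\le n^{-1/2}\sum_l\sum_{i\le M_n}\tilde s^{\,l}_i .
\]

\emph{Step 3: the phase.} Let $[x,x']\subset J_n$ be as in Step 1, and put
\[
\omega=\sum_l\osc(X^{n,l},[x,x'])+I^n(x')-I^n(x).
\]
By \eqref{balance}, $\osc(V^n,[x,x'])\le\omega$. By \eqref{phasedef},
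\[
\Phi^n(x')-\Phi^n(x)=p^n_1\frac{V^{n,2}(x')-V^{n,2}(x)}{V^n(x)}+p^n_1\frac{V^{n,2}(x')}{V^n(x')}\cdot\frac{V^n(x)-V^n(x')}{V^n(x)} .
\]
By \eqref{unserved}, this differs from $\kappa_ny/V^n(x)$ by at most $2\omega/\epsilon$. In turn, $\kappa_ny/V^n(x)$ differs from $\kappa_n\sqrt n\int_x^{x'}ds/V^n(s)$ by at most $C_0\omega/\epsilon^2$.

Split $[a_n,t]$ at the ends of visits and add these errors. By Step 1, each block meets at most $C$ of the pieces. So the supremum in \eqref{rot} is at most
\[
C\sum_{j:\,B_j\cap J_n\ne\emptyset}\omega_j+C\big(I^n(b_n)-I^n(a_n)\big).
\]
The sum has $O(\sqrt n\,\delta_n)$ terms, each with mean $O(n^{-1/4})$ by Lemma \ref{input}. Together with \eqref{idle}, this proves \eqref{rot}.

\emph{Step 4: a fixed interval.} By \eqref{rot}, the number of switchovers from queue $l$ that start during $[na,nb]$ is
\[
\Phi^n(b)-\Phi^n(a)+O(1)=\sqrt n\Big(\kappa\int_a^b\frac{ds}{V^n(s)}+o_P(1)\Big).
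\]
Kolmogorov's inequality gives $\max_{k\le M_n}|\sum_{i\le k}\tilde s^{\,l}_i-kd^n_l|=O_P(n^{1/4})$. This also bounds the switchovers that straddle $na$ or $nb$. Since $d=\kappa(d_1+d_2)$, we obtain \eqref{drift}.
\end{proof}

\begin{lemma}\label{local}
Let $t_n\to t>0$, $n^{-1/2}\le\delta_n\to0$ and $v_n=V^n(t_n)$, and let $W^n$ be given by \eqref{Wn}. Locally uniformly in $u\ge0$,
\begin{equation}\label{locV}
\frac1{V^n(t_n+u\delta_n)}=\frac1{v_n}-\sqrt{\delta_n}\Big(\frac{\sigma}{v_n^2}W^n(u)+o_P(1)\Big).
\end{equation}
If $\delta_n=n^{-1/3}$, then also
\begin{equation}\label{locPhi}
\Phi^n(t_n+un^{-1/3})=\Phi^n(t_n)+\frac{\kappa_nn^{1/6}u}{v_n}-\frac{\kappa\sigma}{v_n^2}\int_0^uW^n(w)\,dw+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{rotation} to $[t_n,t_n+L\delta_n]$ with $L\ge1$. Since $V$ is continuous and $V(t)>0$, Theorem \ref{CPR} gives $\lim_{\epsilon\downarrow0}\liminf_nP(\Omega_n)=1$. By \eqref{balance} and \eqref{idle},
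\[
V^n(t_n+u\delta_n)=v_n+\sigma\sqrt{\delta_n}\,W^n(u)+O_P(\delta_n)
\]
uniformly for $u\le L$. This yields \eqref{locV}. For $\delta_n=n^{-1/3}$, the error in \eqref{rot} is $O_P(n^{-1/12})$ and $\sqrt n\,\delta_n^{3/2}=1$. Inserting \eqref{locV} into \eqref{rot} gives \eqref{locPhi}.
\end{proof}

The last lemma turns independence from the past into independence from the whole path of $V$.

\begin{lemma}\label{whole}
Let $t_n\to t>0$, and let $Y_n$ be uniformly bounded $\F^n_{t_n}$-measurable complex random variables. Suppose that $\E[Y_n\mid\F^n_s]\to0$ in probability for every $s<t$. Then $\E[Y_nF(V^n)]\to0$ for every bounded continuous $F$ on $\mathbb D$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $(Y_n,V^n,X^n)\Rightarrow(Y,V,X)$. We first show that $V$ is a function of $(V(0),X)$.

By \eqref{balance}, the process $I=V-V(0)-X$ is continuous and nondecreasing. By \eqref{drift}, almost surely $I(b)-I(a)=\int_a^b(d/V(s))\,ds$ for all rational $0<a<b$ such that $V>0$ on $[a,b]$. Thus $I(ds)=(d/V(s))\,ds$ on $\{V>0\}$.

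Let $(V,I)$ and $(V',I')$ be two pairs of paths with these properties, with Lebesgue-null zero sets, and with the same $V(0)$ and $X$. On the open set $\{V>V'\}$ we have
\[
I(ds)=\frac{d}{V(s)}\,ds\le\mathbf 1_{\{V'(s)>0\}}\frac{d}{V'(s)}\,ds\le I'(ds).
\]
So $V-V'=I-I'$ is nonincreasing on each component of this set, and it vanishes at the left endpoint. The set is therefore empty, and $V=V'$ by symmetry. Hence the conditional law of $V$ given $(V(0),X)$ is a point mass.

The hypothesis gives $\E[Y\mid V(0),X(\cdot\wedge s)]=0$ for $s<t$. Since $X$ is continuous, this also holds for $s=t$. By Lemma \ref{input} iii), $X(t+\cdot)-X(t)$ is independent of $(Y,V(0),X(\cdot\wedge t))$. Therefore $\E[Y\mid V(0),X]=0$, and $\E[YF(V)]=0$.
\end{proof}

\subsection{Memory of the phase}

We can now locate the horizon at which the phase is forgotten. Put
\[
\beta(v,u)=\frac{\kappa^2\sigma^2u^3}{3v^4},\qquad 0\le u\le\infty .
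\]

\begin{theorem}\label{forecast}
Let $t_n\to t>0$ and $v_n=V^n(t_n)$. Let $h_n\ge0$ be bounded, with $n^{1/3}h_n\to u\in[0,\infty]$, and put $\Gamma_n=\kappa_n\sqrt n\,h_n/v_n$. For every integer $k\ne0$,
\[
\E\big[e\big(k\Theta^n(t_n+h_n)\big)\mid\F^n_{t_n}\big]=e\big(k\Theta^n(t_n)+k\Gamma_n\big)\exp\big(-2\pi^2k^2\beta(v_n,u)\big)+o_P(1).
\]
In particular, the right-hand side is $o_P(1)$ if $u=\infty$.
\end{theorem}

\begin{proof}
Let $u<\infty$. In \eqref{locPhi} we may replace $W^n$ by $\widetilde W^n$, which is independent of $\F^n_{t_n}$. The integral of $\widetilde W^n$ over $[0,n^{1/3}h_n]$ converges to a centered normal variable with variance $u^3/3$. Characteristic functions converge locally uniformly and $1/v_n$ is tight, so the formula follows.

Let $u=\infty$. We may assume that $t_n+h_n\to t'$. For fixed $L$ and large $n$, the time $t_n'=t_n+h_n-Ln^{-1/3}$ exceeds $t_n$. Conditioning first on $\F^n_{t_n'}$ and using the finite case, we get
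\[
\limsup_n\E\Big|\E\big[e\big(k\Theta^n(t_n+h_n)\big)\mid\F^n_{t_n}\big]\Big|\le\E\exp\big(-2\pi^2k^2\beta(V(t'),L)\big).
\]
The right-hand side tends to zero as $L\to\infty$.
\end{proof}

In the rest of the paper, $\zeta_0,\zeta_1,\dots$ are uniform on $\T$, which we identify with $[0,1)$, and $W$ is a standard Brownian motion. They are independent of each other and of $V$.

\begin{theorem}\label{snap}
Each of the following limits holds jointly with $V^n\Rightarrow V$.
\begin{itemize}
\item[i)] Let $t^n_j\to t_j\in(0,\infty)$ for $0\le j\le m$, and let $n^{1/3}(t^n_{j+1}-t^n_j)\to\infty$ for $j<m$. Then
\[
\big(\Theta^n(t^n_j)\big)_{0\le j\le m}\Rightarrow(\zeta_j)_{0\le j\le m}.
\]
\item[ii)] Let $t_n\to t>0$, $n^{1/2}h_n\to\infty$ and $n^{1/3}h_n\to u\in[0,\infty)$. Then
\[
\big(\Theta^n(t_n+jh_n)\big)_{0\le j\le m}\Rightarrow\Big(\zeta_0+j\zeta_1-\frac{\kappa\sigma}{V(t)^2}\int_0^{ju}W(w)\,dw\Big)_{0\le j\le m}.
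\]
\item[iii)] Let $t_n\to t>0$. Then, as a process in $y\in\R$ with the locally uniform topology,
\[
\Theta^n(t_n+y/\sqrt n)\Rightarrow\zeta_0+\frac{\kappa y}{V(t)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $(k_0,\dots,k_m)$ be a nonzero integer vector, and let $j$ be the last index with $k_j\ne0$. The variable $Y_n=e(\sum_ik_i\Theta^n(t^n_i))$ is $\F^n_{t^n_j}$-measurable. Fix $s<t_j$ and put $t_n'=\max(t^n_{j-1},s,t_j/2)$, omitting the first entry if $j=0$. Then $n^{1/3}(t^n_j-t_n')\to\infty$, and Theorem \ref{forecast} gives $\E[Y_n\mid\F^n_{t_n'}]\to0$. Hence $\E[Y_n\mid\F^n_s]\to0$, and Lemma \ref{whole} gives $\E[Y_nF(V^n)]\to0$. These Fourier coefficients identify the limit.

\smallskip
ii) Let $\Gamma_n=\kappa_n\sqrt n\,h_n/V^n(t_n)$, and let $W^n$ be given by \eqref{Wn} with $\delta_n=n^{-1/3}$. By \eqref{locPhi}, it suffices to prove that
\begin{equation}\label{four}
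\big(V^n,\ \Theta^n(t_n),\ \Gamma_n\bmod1,\ W^n\big)\Rightarrow(V,\zeta_0,\zeta_1,W).
\end{equation}
Put $H_n=e(k_0\Theta^n(t_n)+k_1\Gamma_n)$ for integers $(k_0,k_1)\ne(0,0)$. We claim that $\E[H_n\mid\F^n_s]\to0$ in probability for $s<t$.

Suppose first that $k_0\ne0$. Apply Lemma \ref{local} at $t_n'=t_n-Ln^{-1/3}$ with $\delta_n=n^{-1/3}$, and denote the corresponding process \eqref{Wn} by $W^n_*$. Up to an $\F^n_{t_n'}$-measurable term and $o_P(1)$, the quantity $k_0\Phi^n(t_n)+k_1\Gamma_n$ equals
\[
-\frac{\kappa\sigma}{V^n(t_n')^2}\Big(k_0\int_0^LW^n_*(w)\,dw+k_1uW^n_*(L)\Big).
\]
The bracket is asymptotically normal and independent of $\F^n_{t_n'}$. Its limiting variance is at least $L^3/12$, which is the conditional variance of $\int_0^LW(w)\,dw$ given $W(L)$.

Suppose next that $k_0=0$. Put $\delta_n=1/(nh_n^2)$. Then $\delta_n\to0$, and $\delta_n\ge n^{-1/2}$ for large $n$. Apply \eqref{locV} at $t_n'=t_n-L\delta_n$. Up to an $\F^n_{t_n'}$-measurable term and $o_P(1)$, the quantity $k_1\Gamma_n$ equals $-k_1\kappa\sigma V^n(t_n')^{-2}W^n_*(L)$. The limiting variance of $k_1W^n_*(L)$ is at least $L$.

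In both cases, conditioning first on $\F^n_{t_n'}$ gives
\[
\limsup_n\E\big|\E[H_n\mid\F^n_s]\big|\le\E\exp\Big(-\frac{2\pi^2\kappa^2\sigma^2\min(L,L^3/12)}{V(t)^4}\Big).
\]
Letting $L\to\infty$ proves the claim.

Now let $\varphi$ be a bounded measurable functional of paths on an interval $[0,L_0]$, Lipschitz for the uniform norm. By Lemma \ref{input}, $\E[\varphi(W^n)\mid\F^n_{t_n}]\to\E\varphi(W)$ in probability. So Lemma \ref{whole}, at the times $t_n+L_0n^{-1/3}$, applies both to $Y_n=H_n\varphi(W^n)$ and to $Y_n=\varphi(W^n)-\E\varphi(W)$. This proves \eqref{four}.

\smallskip
iii) Apply \eqref{rot} on $[t_n-L/\sqrt n,\,t_n+L/\sqrt n]$ with $L\ge1$. Since $V$ is continuous and $V(t)>0$,
\[
\sup_{|y|\le L}\Big|\Phi^n(t_n+y/\sqrt n)-\Phi^n(t_n)-\frac{\kappa y}{V^n(t_n)}\Big|\to0
\]
in probability. It remains to use i) with $m=0$.
\end{proof}

\subsection{Averaging principle at fixed times}

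\begin{cor}\label{fixed}
\begin{itemize}
\item[i)] For $0<t_1<\dots<t_m$, jointly with $V^n\Rightarrow V$,
\[
\big(V^{n,1}(t_j),V^{n,2}(t_j)\big)_{j\le m}\Rightarrow\big(\zeta_jV(t_j),(1-\zeta_j)V(t_j)\big)_{j\le m}.
\]
\item[ii)] Let $t>0$ and $0\le h_n\to0$. The phases at $t,t+h_n,\dots,t+mh_n$ converge, jointly with $V^n$, to independent uniform variables independent of $V$ if and only if
\[
n^{1/2}h_n\to\infty\quad\text{when } m=1,\qquad n^{1/3}h_n\to\infty\quad\text{when } m\ge2 .
\]
\item[iii)] Let $R^n=\Lambda_n(\Theta^n)$ be the share of the work held by queue 1. If $t>0$, $h_n\ge0$ is bounded and $n^{1/3}h_n\to u\in[0,\infty]$, then
\[
\lim_n\E\Var\big(R^n(t+h_n)\mid\F^n_t\big)=\frac1{2\pi^4\kappa^2}\sum_{k\ge1}\frac{\sin^2(\pi k\rho_1)}{k^4}\,\E\Big[1-e^{-4\pi^2k^2\beta(V(t),u)}\Big].
\]
This limit increases strictly from $0$ at $u=0$ to $1/12$ at $u=\infty$.
\end{itemize}
\end{cor}

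\begin{proof}
Part i) follows from Theorem \ref{snap} i) and \eqref{tent}.

For ii), pass to subsequences along which $n^{1/2}h_n$ and $n^{1/3}h_n$ converge in $[0,\infty]$. In case iii) of Theorem \ref{snap}, the difference of two limiting phases is a function of $V$. In case ii), the first two limiting phases are independent and uniform given $V$. However, the second difference of the first three is, given $V$, a centered normal variable modulo 1. Its first Fourier coefficient is positive, so it is not uniform. In case i), all the phases are independent and uniform given $V$.

For iii), we may replace $\Lambda_n$ by $\Lambda$. The distributional derivative $\Lambda''$ has masses $1/\kappa$ at $\rho_1$ and $-1/\kappa$ at $0$. Hence its Fourier coefficients satisfy
\[
|\widehat\Lambda_k|^2=\frac{\sin^2(\pi k\rho_1)}{4\pi^4k^4\kappa^2}\quad(k\ne0),\qquad \sum_{k\ne0}|\widehat\Lambda_k|^2=\Var\Lambda(\zeta_0)=\frac1{12}.
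\]
The Fourier series converges absolutely, so Theorem \ref{forecast} gives
\[
\E[R^n(t+h_n)\mid\F^n_t]=\frac12+\sum_{k\ne0}\widehat\Lambda_k\,e\big(k\Theta^n(t)+k\Gamma_n\big)e^{-2\pi^2k^2\beta(V^n(t),u)}+o_P(1).
\]
For $u=\infty$ the sum vanishes. For $u<\infty$, the pair $(\Theta^n(t)+\Gamma_n,V^n(t))$ converges in law to $(\zeta_0,V(t))$ in $\T\times\R$. This follows from \eqref{four} along subsequences with $\sqrt n\,h_n\to\infty$, and from Theorem \ref{snap} iii) along those with $\sqrt n\,h_n$ convergent. Since $\E R^n(t+h_n)^2\to1/3$, Parseval's identity gives the formula.
\end{proof}

\begin{remark}
If $c<0$, then $n$ is of order $(1-\rho^n)^{-2}$. In unscaled time, the cycle, the memory of the phase and the total workload therefore have the scales $(1-\rho^n)^{-1}$, $(1-\rho^n)^{-4/3}$ and $(1-\rho^n)^{-2}$, respectively.
\end{remark}

\begin{remark}
In Theorem \ref{forecast}, (A2) cannot be replaced by the Lindeberg conditions of \cite{CPR98}. Take deterministic interarrival and switchover times. Let each service time be a constant, increased by $n^{2/5}$ with probability $n^{-4/5}$. Then $\sigma^2>0$ and the Lindeberg conditions hold. With probability tending to one, no long service arrives during a given interval of unscaled length $n^{3/4}$. The phase can then be forecast exactly at the horizon $h_n=n^{-1/4}$, although $n^{1/3}h_n\to\infty$.
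\end{remark}

\section{Application to the fractional model}\label{appl}

A \emph{clock} for the $n$th system is a continuous nondecreasing process $E^n$ with $E^n(0)=0$, independent of that system. We assume that
\begin{itemize}
\item[(C)] $E^n\Rightarrow E$ locally uniformly, where almost surely $E(t)>0$ for all $t>0$.
\end{itemize}
In the limit, $E$ is independent of $V$ and of the $\zeta_j$. By continuity of composition (\cite{Whitt}), $V^n\circ E^n\Rightarrow V\circ E$ for all such clocks. The behavior of the individual queues is more delicate.

\subsection{Clocks that preserve the averaging principle}

For a finite measure $m$ on $\R$, put $Q(m,h)=\sup_xm([x,x+h])$.

\begin{lemma}\label{second}
Let $g$ be a bounded continuous real function on $[0,\infty)\times\T$ with $\int_\T g(v,\theta)\,d\theta=0$ for all $v$. Let $m_n$ be deterministic measures on $[0,b]$ with mass at most $T$, such that $\lim_{a\downarrow0}\limsup_nm_n([0,a])=0$. Put
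\[
G^n(x)=g(V^n(x),\Theta^n(x)),\qquad Z_n=\int G^n\,dm_n .
\]
\begin{itemize}
\item[i)] $\E[Z_nF(V^n)]\to0$ for every bounded measurable $F$ that is continuous at continuous paths.
\item[ii)] $\limsup_n\E Z_n^2\le T\|g\|_\infty^2\,\sup_{L>0}\limsup_nQ(m_n,L/\sqrt n)$.
\item[iii)] Suppose that $\hat g_1(v)\ne0$ for all $v>0$, where $\hat g_k(v)=\int_\T g(v,\theta)e(-k\theta)\,d\theta$. If $\E Z_n^2\to0$, then $Q(m_n,n^{-1/2})\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
For every compact $J\subset(0,\infty)$ we have
\begin{align}
&\lim_n\ \sup_{x\in J}\big|\E[G^n(x)F(V^n)]\big|=0,\label{one}\\
&\lim_{L\to\infty}\limsup_n\ \sup\big\{|\E[G^n(x)G^n(y)]|:\ x,y\in J,\ \sqrt n|x-y|\ge L\big\}=0.\label{two}
\end{align}
Indeed, if \eqref{two} failed, there would be convergent sequences $x_n<y_n$ in $J$, along a subsequence, with $\sqrt n(y_n-x_n)\to\infty$ and $\E[G^n(x_n)G^n(y_n)]$ bounded away from zero. We may assume that $n^{1/3}(y_n-x_n)$ converges in $[0,\infty]$. By Theorem \ref{snap} i) or ii), the two limiting phases are independent and uniform given $V$. The expectation then tends to zero, which is a contradiction. The proof of \eqref{one} is the same, with a single time.

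The mass of $m_n$ near zero is negligible, so \eqref{one} gives i). Similarly, \eqref{two} gives ii), because $(m_n\otimes m_n)\{|x-y|\le L/\sqrt n\}\le TQ(m_n,2L/\sqrt n)$.

For iii), suppose that $m_n([x_n,x_n+n^{-1/2}])\ge\gamma>0$ along a subsequence. We may assume that $x_n\to x$, and necessarily $x>0$. Let $m_n^*$ be the image of $m_n$ under $z\mapsto\sqrt n(z-x_n)$. We may also assume that $m^*_n$ converges vaguely to a finite measure $m^*$. Then $m^*([0,1])\ge\gamma$.

By Theorem \ref{snap} iii), $\E[G^n(x_n+y/\sqrt n)\,G^n(x_n+z/\sqrt n)]\to\Psi(y-z)$ locally uniformly in $(y,z)$, where
\[
\Psi(y)=\E\sum_{k\ne0}|\hat g_k(V(x))|^2\,e\Big(\frac{k\kappa y}{V(x)}\Big)=\int_\R e(wy)\,\Sigma(dw).
\]
Here $\Sigma$ is a finite positive measure. The term $k=1$ shows that $\Sigma$ charges every neighborhood of zero, since $V(x)$ is unbounded and $\hat g_1$ does not vanish on $(0,\infty)$.

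Fix $y$ and integrate with respect to $m_n^*(dz)$. Vague convergence handles bounded $z$, while \eqref{two} and the condition on $m_n$ near zero handle large $|z|$. We obtain
\[
\lim_n\E\big[G^n(x_n+y/\sqrt n)\,Z_n\big]=\int\Psi(y-z)\,m^*(dz)=\int e(wy)\,\widehat{m^*}(w)\,\Sigma(dw),
\]
where $\widehat{m^*}(w)=\int e(-wz)\,m^*(dz)$. The left-hand side is zero for every $y$, because $\E Z_n^2\to0$. By uniqueness of Fourier transforms, $\widehat{m^*}=0$ $\Sigma$-almost everywhere. This is impossible, since $\widehat{m^*}$ is continuous and $\widehat{m^*}(0)\ge\gamma$.
\end{proof}

\begin{theorem}\label{criterion}
Assume (A1), (A2) and (C). Fix $T>0$ and put
\[
Q_n=\sup_{x}\,\mathrm{Leb}\big\{s\in[0,T]:\ x\le E^n(s)\le x+n^{-1/2}\big\}.
\]
The following statements are equivalent.
\begin{itemize}
\item[i)] The real-time principle \eqref{realHTAP} holds for $l=1,2$ and every continuous $f$.
\item[ii)] It holds for one $l$ and one bounded, continuous, strictly increasing $f$.
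\item[iii)] $Q_n\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
By the Skorokhod representation theorem, we may realize the clocks so that $E^n\to E$ a.s., independently of all the queueing systems. Let $m_n$ be the image under $E^n$ of Lebesgue measure on $[0,T]$, so that $Q_n=Q(m_n,n^{-1/2})$. Conditionally on the clocks, these measures satisfy the hypotheses of Lemma \ref{second}. Indeed, $\sup_nE^n(T)<\infty$, and $\limsup_nm_n([0,a])\le s$ whenever $a<E(s)$.

By symmetry we may take $l=1$. For bounded continuous $f$, put
\[
g(v,\theta)=f(v\Lambda(\theta))-\bar f(v),\qquad F(w)=\int_0^T\bar f\big(w(E(s))\big)\,ds .
\]
By \eqref{tent} and the $C$-tightness of $V^n$,
\begin{equation}\label{decomp}
\int_0^Tf\big(V^{n,1}(E^n(s))\big)\,ds=F(V^n)+Z_n+o_P(1).
\end{equation}
All the terms are uniformly bounded, and $F(V^n)\Rightarrow F(V)$, which is the right-hand side of \eqref{realHTAP}.

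Assume iii). Every subsequence has a further subsequence along which $Q_n\to0$ a.s. Since $Q(m_n,L/\sqrt n)\le\lceil L\rceil Q_n$, Lemma \ref{second} ii) gives $Z_n\to0$ in probability. This proves i) for bounded $f$. The general case follows by truncation, because $\sup_{s\le T}V^n(E^n(s))$ is tight. Clearly i) implies ii).

Assume ii). The second moment of the left-hand side of \eqref{decomp} then converges to $\E F(V)^2$, and so does $\E F(V^n)^2$. By Lemma \ref{second} i) and bounded convergence, $\E[F(V^n)Z_n]\to0$. Hence $\E Z_n^2\to0$. Every subsequence thus has a further subsequence along which the conditional second moment of $Z_n$, given the clocks, tends to zero a.s. Lemma \ref{second} iii) now yields iii), once we check that $\hat g_1(v)\ne0$ for $v>0$.

Put $\varphi(w)=f(vw)$, so that $\varphi(\Lambda(\theta))=\varphi(1)-\int_0^1\mathbf 1_{\{\Lambda(\theta)<w\}}\,d\varphi(w)$. The set $\{\Lambda<w\}$ is an arc of length $w$ centered at $\rho_1+(\rho_2-\rho_1)w/2$. Therefore
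\[
|\hat g_1(v)|=\frac1\pi\Big|\int_0^1e^{i\pi(\rho_1-\rho_2)(w-1/2)}\sin(\pi w)\,d\varphi(w)\Big| .
\]
The integrand has positive real part on $(0,1)$, and $\varphi$ is continuous and strictly increasing. So $\hat g_1(v)\ne0$.
\end{proof}

\subsection{Inverse stable clock}

Let $D_\alpha$ be the stable subordinator with $\E e^{-sD_\alpha(x)}=e^{-xs^\alpha}$, where $0<\alpha<1$, and let $E_\alpha$ be its inverse. Enumerate its jump times as $x_1,x_2,\dots$, and put
\[
\ell_j(t)=D_\alpha(x_j)\wedge t-D_\alpha(x_j-)\wedge t .
\]
This is the part of $[0,t]$ occupied by the $j$th breakdown, and $\sum_j\ell_j(t)=t$.

For $E^n=E_\alpha$ we have $Q_n\ge\max_j\ell_j(T)>0$. By Theorem \ref{criterion}, \eqref{realHTAP} then fails for every $T>0$ and every bounded, continuous, strictly increasing $f$. The next theorem gives the limit that replaces it.

\begin{theorem}\label{stable}
Assume (A1) and (A2). Let $D^n$ be strictly increasing unbounded processes in $\mathbb D$, independent of the systems, with $D^n(0)=0$ and $D^n\Rightarrow D_\alpha$. Put $E^n(t)=\inf\{x:D^n(x)>t\}$. For every bounded continuous $g$ on $[0,\infty)\times\T$, jointly with $(V^n,E^n)\Rightarrow(V,E_\alpha)$,
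\[
\int_0^tg\big(V^n(E^n(s)),\Theta^n(E^n(s))\big)\,ds\Rightarrow\sum_j\ell_j(t)\,g\big(V(x_j),\zeta_j\big)
\]
as processes in $t$, with the locally uniform topology. In particular, for bounded continuous $f$,
\begin{equation}\label{truelimit}
\int_0^tf\big(V^{n,l}(E^n(s))\big)\,ds\Rightarrow\sum_j\ell_j(t)\,f\big(\zeta_jV(x_j)\big).
\end{equation}
\end{theorem}

\begin{proof}
As before, we may assume that $D^n\to D_\alpha$ a.s.\ and condition on the clocks. Then $E^n\to E_\alpha$ locally uniformly. The integrals are uniformly Lipschitz in $t$, so it suffices to treat finitely many times $t\le T$.

Choose a continuity point $b$ of $D_\alpha$ with $D_\alpha(b)>T$, and fix $\gamma>0$. Let $\mathcal J$ be the finite set of indices of the jumps in $(0,b)$ that exceed $\gamma$. By $J_1$ convergence, for $j\in\mathcal J$ there are times $x^n_j\to x_j$ such that $D^n(x^n_j)\to D_\alpha(x_j)$ and $D^n(x^n_j-)\to D_\alpha(x_j-)$. Once these jumps are removed, the increments of $D^n$ over subintervals of $[0,b]$ of length $o(1)$ are uniformly at most $\gamma+o(1)$.

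The image under $E^n$ of Lebesgue measure on $[0,t]$ has distribution function $D^n(x)\wedge t$. It therefore consists of atoms $\ell^n_j(t)\to\ell_j(t)$ at the points $x^n_j$, $j\in\mathcal J$, and a remainder $m_n'$ such that $\limsup_nQ(m_n',L/\sqrt n)\le\gamma$ for all $L$.

Put $\bar g(v)=\int_\T g(v,\theta)\,d\theta$, and define $G^n$ from $g-\bar g$. The integral in the theorem equals
\[
\int_0^t\bar g\big(V^n(E^n(s))\big)\,ds+\sum_{j\in\mathcal J}\ell^n_j(t)\,G^n(x^n_j)+\int G^n\,dm_n' .
\]
By Lemma \ref{second} ii), the upper limit of the second moment of the last term is at most $4T\|g\|_\infty^2\gamma$. By Theorem \ref{snap} i), the sum of the first two terms converges, jointly with $V^n$, to
\[
\sum_j\ell_j(t)\,\bar g(V(x_j))+\sum_{j\in\mathcal J}\ell_j(t)\,(g-\bar g)\big(V(x_j),\zeta_j\big).
\]
As $\gamma\downarrow0$, this tends to the asserted limit, because $\sum_j\ell_j(t)=t$. The approximation theorem [Theorem 3.2, \cite{Billingsley}] gives the first assertion. Formula \eqref{truelimit} follows from \eqref{tent}, since $\Lambda(\zeta_j)$ and $1-\Lambda(\zeta_j)$ are uniform on $[0,1]$.
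\end{proof}

\begin{cor}\label{lower}
In the setting of Theorem \ref{stable}, let $t>0$.
\begin{itemize}
\item[i)] Suppose that $c<0$ and that $V_0$ has density $\pi_V$. Let $f$ be bounded and continuous, and let $F$ be a bounded measurable functional that is continuous at pairs of continuous paths. Then
\[
\lim_n\E\Big(\frac1t\int_0^tf\big(V^{n,l}(E^n(s))\big)\,ds-F(V^n,E^n)\Big)^2\ge(1-\alpha)\int_0^\infty\Var f(\zeta_0v)\,\pi_V(v)\,dv .
\]
The bound is positive unless $f$ is constant. It is attained by the averaging formula $F(V,E)=t^{-1}\int_0^t\bar f(V(E(s)))\,ds$.
\item[ii)] The fraction of real time $t^{-1}\int_0^t\mathbf 1_{\{q^n(E^n(s))=1\}}\,ds$ spent visiting queue 1 converges in law to the generalized arcsine law with density
\[
\frac{\sin\pi\alpha}{\pi}\cdot\frac{\rho_1\rho_2\,x^{\alpha-1}(1-x)^{\alpha-1}}{\rho_1^2(1-x)^{2\alpha}+\rho_2^2x^{2\alpha}+2\rho_1\rho_2\,x^\alpha(1-x)^\alpha\cos\pi\alpha},\qquad 0<x<1 .
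\]
\end{itemize}
\end{cor}

\begin{proof}
i) Let $H=t^{-1}\sum_j\ell_j(t)f(\zeta_jV(x_j))$. By Theorem \ref{stable}, the limit equals $\E(H-F(V,E_\alpha))^2$. This is at least $\E\Var(H\mid V,E_\alpha)$, with equality for the conditional mean, which is the averaging formula. The $\zeta_j$ are independent, and $V$ is stationary and independent of the clock. Hence
\[
\E\Var(H\mid V,E_\alpha)=\E\Big[\sum_j\frac{\ell_j(t)^2}{t^2}\Big]\int_0^\infty\Var f(\zeta_0v)\,\pi_V(v)\,dv .
\]
Now $\sum_j\ell_j(t)^2=2\int_0^t\big(s-D_\alpha(E_\alpha(s)-)\big)\,ds$. The variable $D_\alpha(E_\alpha(s)-)/s$ has the beta law with parameters $(\alpha,1-\alpha)$ (Chapter III of \cite{Bertoin}), so its mean is $\alpha$. The first factor is therefore $1-\alpha$.

ii) By \eqref{phasedef}, the indicator of $\{q^n=1\}$ lies between those of $\{\Theta^n\in(0,p^n_1)\}$ and $\{\Theta^n\in[0,p^n_1]\}$. For large $n$, it is therefore bounded above and below by fixed continuous functions of $\Theta^n$ that are arbitrarily close in $L^1(\T)$ to $\mathbf 1_{[0,\rho_1]}$. Theorem \ref{stable} then gives the limit $t^{-1}\sum_j\ell_j(t)\mathbf 1_{\{\zeta_j\le\rho_1\}}$. This is the fraction of $[0,t]$ covered by the jump intervals of $D_\alpha$ when each is retained independently with probability $\rho_1$. Its law has the stated density (\cite{Lamperti}, \cite{BPY}).
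\end{proof}

\begin{remark}
The failure also occurs in a system with finitely many breakdowns per unit time. Let breakdowns occur at the points of an independent unit-rate Poisson process in operating time. Let the whole system be frozen during i.i.d.\ repair times with tail asymptotic to $x^{-\alpha}/\Gamma(1-\alpha)$. Define $D^n(x)$ as $n^{-1/\alpha}$ times the real time needed to complete $nx$ units of operating time. Then $D^n$ is a subordinator whose Laplace exponent tends to $s^\alpha$. So $D^n\Rightarrow D_\alpha$, and Theorem \ref{stable} applies. For $\alpha=\rho_1=1/2$, the fraction of time spent visiting queue 1 has the classical arcsine law in the limit, whereas averaging would predict the constant $1/2$.
\end{remark}

\begin{remark}
Theorem \ref{criterion} also shows how much the fractional model must be changed to restore averaging. Suppose that the whole system keeps running at a small residual speed during breakdowns, so that $E^n(t)=E_\alpha(t)+\epsilon_nt$ with $0<\epsilon_n\to0$. The total workload always has the same fractional Bessel limit $V\circ E_\alpha$. On the other hand,
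\[
\min\Big(\max_j\ell_j(T),\frac1{\epsilon_n\sqrt n}\Big)\le Q_n\le\frac1{\epsilon_n\sqrt n}.
\]
Hence the real-time averaging principle holds if and only if $\epsilon_n\sqrt n\to\infty$.
\end{remark}

\end{document}
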